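# Beyond a single threshold for altruism: Role switching and the maximal number of polymorphic equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the kin selection model of Argasinski and Rudnicki, cooperators and noncooperators move between the roles of donor and receiver. When the role distributions are treated as given, the rule for cooperation has at most one threshold frequency. We determine how many thresholds there can be when these distributions follow from the switching dynamics. Each role may consist of several states, the switching rates are constant and irreducible, and the payoffs remain those of the additive donation game. With $m$ receiver states and $k$ donor states there are at most $2mk$ isolated polymorphic rest points. If the rates may depend on the strategy, this bound is attained for every positive cost and benefit and every relatedness $0<r<1$. Moreover, the growth advantage of cooperators can be made equal to any nonzero polynomial of degree at most $2mk$, up to a positive and almost constant factor. The same polynomials arise under selectively neutral switching with three additional states, one of which is a bystander state. Thus the maximum for $n$ states is exactly $\lfloor n^2/2\rfloor$. For neutral switching with bystanders and $n\ge5$, it is at least $\lfloor (n-3)^2/2\rfloor$. The general constructions use widely separated rates and produce weak selection.

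**List of important symbols:**

| Symbol | Meaning |
|---|---|
| $s\in\{C,N\}$ | strategy (cooperative or noncooperative) |
| $n$, $m$, $k$ | numbers of all states, receiver states and donor states |
| $g$ | frequency of cooperators |
| $q_s^i$ | frequency of state $i$ among $s$-strategists |
| $B$, $C$, $r$ | benefit, cost and relatedness |
| $d^R$, $d^D$, $d^O$ | baseline mortalities of receivers, donors and bystanders |
| $\Lambda_s^{ij}$ | rate of switching from state $i$ to state $j$ |
| $\lambda_s(g)$ | growth rate of strategy $s$ at its stable state distribution |
| $\Delta=\lambda_C-\lambda_N$ | growth advantage of cooperators |

## 1 Introduction

For additive payoffs and fixed relatedness, Hamilton's rule does not depend on the frequency of cooperators. Interior equilibria are therefore usually attributed to nonadditive payoffs or to interactions in larger groups [1]. For such interactions the possible complexity is known. In a symmetric two-strategy game with $L$ players, the payoff difference, or gain function, is a polynomial of degree at most $L-1$. The game can have $L-1$ isolated interior equilibria and no more [2, 3].

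Argasinski and Rudnicki [4] found another source of frequency dependence. They kept the payoffs additive and let individuals switch between the donor and receiver roles, using the state-based replicator dynamics of [5]. The two strategies then acquire different role distributions, and the frequency of cooperators enters the rule for cooperation. Their Theorem 1 takes these distributions as given numbers and obtains one threshold frequency. They also propose richer switching mechanisms, such as age-dependent ones, as a subject for further work.

Related models point in two directions. Unequal interaction times can give a two-strategy matrix game two interior equilibria [6]. On the other hand, for sufficiently similar phenotypes away from singular points, invasion implies substitution even in class-structured populations [7]. We know of no earlier result that gives the maximal number of equilibria as a function of the number of states between which individuals switch. This paper finds that number for the kin selection model of [4].

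## 2 Goals of the paper

### 2.1 Preliminary results: an upper bound

We let each role consist of several states with identical payoffs. States may describe, for example, positions in the habitat or stages of a guard shift. We then bound the number of polymorphic rest points for all switching mechanisms with constant irreducible rates.

### 2.2 Main result: mechanisms that attain the bound

We construct mechanisms that attain the bound, with rest points at arbitrary prescribed frequencies. The payoffs are fixed in advance, and only the switching rates are chosen. We then show that, if a bystander role is allowed, making the mechanism selectively neutral costs at most three states.

### 2.3 Methods

We use the Perron–Frobenius theorem and Bézout's theorem. The latter is a classical tool for counting equilibria in population genetics; see Altenberg's proof of the Feldman–Karlin conjecture [8]. The constructions belong to the tradition of small-parameter methods [9]. Their particular feature is that we perturb a mechanism for which selection vanishes identically at leading order, and each added donor state supplies $2m$ independent perturbations. The proofs are in the Appendices.

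## 3 Part one, preliminary results: the model and the upper bound

Each of the $n$ states is a receiver, donor or bystander state. A bystander neither gives nor receives help, like an animal in a burrow during an alarm. Throughout the paper,
$$B>0,\qquad C>0,\qquad 0<r<1,$$
and the baseline mortalities are arbitrary fixed numbers. As in [4], the probabilities of being helped are
$$p_C=r+(1-r)g,\qquad p_N=(1-r)g .$$
The mortality of an $s$-strategist in state $i$ is
$$d_s^i(g)=\begin{cases}d^R-p_sB&\text{for receivers},\\ d^D+C\,\mathbf 1_{s=C}&\text{for donors},\\ d^O&\text{for bystanders}.\end{cases}$$

The matrix $\Lambda_s$ of switching rates is a constant irreducible generator: its off-diagonal entries are nonnegative, its rows sum to zero, and every state can be reached from every other. Switching is *neutral* if $\Lambda_C=\Lambda_N$. Let $\Pi$ be the diagonal matrix with ones at the receiver states and zeros elsewhere, and put
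$$M_s(g)=\Lambda_s-\operatorname{diag}\big(d_s^i(g)\big)=M_s(0)+(1-r)Bg\,\Pi .$$
With row vectors $q_s$ and mean mortalities $\bar d_s=\sum_i q_s^id_s^i(g)$, the dynamics are
$$\dot q_s=q_sM_s(g)+\bar d_s\,q_s,\qquad \dot g=g(1-g)(\bar d_N-\bar d_C).\tag{1}$$
For one receiver state and one donor state, this is the kin selection system of [4] with constant rates.

By the Perron–Frobenius theorem, $M_s(g)$ has a simple real eigenvalue $\lambda_s(g)$ that exceeds the real parts of all its other eigenvalues. This dominant eigenvalue is analytic in $g$. Its normalized left eigenvector is the only distribution with $\dot q_s=0$, and there $\bar d_s=-\lambda_s(g)$. Hence the *polymorphic* rest points, those with $0<g<1$, correspond one to one to the zeros in $(0,1)$ of
$$\Delta(g)=\lambda_C(g)-\lambda_N(g).$$
The inequality $\Delta(g)>0$ is the rule for cooperation with the stable state distributions substituted. We call a rest point *stable* if all eigenvalues of its Jacobian have negative real parts.

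**LEMMA 1**

a) Every stable polymorphic rest point satisfies $\Delta'(g)<0$.

b) There is a number $\gamma>0$, independent of the switching rates, with the following property. Suppose that some state is entered from every other state at rate at least $\gamma$, under both strategies. Then every polymorphic rest point with $\Delta'(g)\ne0$ is hyperbolic, and it is stable exactly when $\Delta'(g)<0$.

Proof in Appendix 1.

**THEOREM 1**

Suppose that $m$ of the $n$ states are receiver states. Then either $\Delta\equiv0$, or system (1) has at most $2m(n-m)$ polymorphic rest points. At most $m(n-m)$ polymorphic rest points are stable.

Proof in Appendix 2.

## 4 Part two, main results: switching mechanisms with many rest points

### 4.1 Rationale for part two

Already the two-state model can have more than one threshold. Take
$$B=0.8,\qquad C=0.2,\qquad r=\tfrac12,\qquad d^R=1,\qquad d^D=0 .$$
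These payoffs belong to the case $D=0$ treated in Theorem 1 of [4]. Let the rates of leaving the receiver and donor roles be
$$\Lambda_C^R=0.1,\quad \Lambda_C^D=0.15,\qquad \Lambda_N^R=0.9,\quad \Lambda_N^D=0.75 .$$
Substitution in (1) verifies the following rest points.

| $g$ | $q_C^D$ | $q_N^D$ | $\bar d_C=\bar d_N$ |
|---|---|---|---|
| $1/4$ | $2/3$ | $2/3$ | $0.3$ |
| $3/4$ | $1/2$ | $9/14$ | $0.25$ |

At the first, the Jacobian has characteristic polynomial $\zeta^3+2.3\zeta^2+0.6725\zeta+0.0045$, so the point is stable by the Routh–Hurwitz criterion. At the second, the Jacobian has determinant $0.0045>0$, so the point is unstable. By Theorem 1 there are no other polymorphic rest points.

For more states, it is much less clear that Theorem 1 is sharp. Its proof counts all complex intersections of two algebraic curves. An intersection gives a rest point only if it is real, lies in the admissible range of $g$, and belongs to the dominant eigenvalue of both matrices. We show that all the intersections can meet these conditions at once.

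### 4.2 Strategy-specific switching

We say that a class of mechanisms *realizes* a nonzero real polynomial $P$ if, for every $\delta>0$, it contains a mechanism with the following two properties.

1. There are a constant $\kappa>0$ and an analytic function $\rho$ such that
$$\Delta(g)=\kappa\,P(g)\,\big(1+\rho(g)\big),\qquad |\rho(g)|<\delta\qquad(0\le g\le1).\tag{2}$$
2. Each simple zero $g^*\in(0,1)$ of $P$ gives a hyperbolic rest point of (1), which is stable exactly when $P'(g^*)<0$.

For $\delta<1$, the polymorphic rest points then lie exactly at the zeros of $P$ in $(0,1)$.

**THEOREM 2**

Fix the payoffs and relatedness as in Section 3, and let $m,k\ge1$. Mechanisms with $m$ receiver states, $k$ donor states, no bystanders and strategy-specific rates realize every nonzero polynomial of degree at most $2mk$.

Proof in Appendix 5, using Appendices 3 and 4.

Taking $P=\pm\prod_{i=1}^{2mk}(g-g_i)$ places the rest points at any $2mk$ distinct frequencies $g_i\in(0,1)$. They are alternately stable and unstable. Both bounds of Theorem 1 are therefore attained for every pair $(m,k)$.

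### 4.3 Neutral switching

Theorem 2 allows cooperators to differ from noncooperators in their movement as well as in helping. If they differ only in helping, a third role is needed. Indeed, under neutral switching without bystanders,
$$M_C(g)=M_N(g)+(rB+C)\Pi-CI .$$
The dominant eigenvalue is a convex function of the diagonal entries, by Cohen's theorem [10]. Hence $\Delta$ is nondecreasing in this case. A single bystander state changes the situation completely.

**THEOREM 3**

Fix the payoffs and relatedness as in Section 3, and let $m,k\ge1$. Neutral mechanisms with $m+1$ receiver states, $k+1$ donor states and one bystander state realize every nonzero polynomial of degree at most $2mk$.

Proof in Appendix 6.

## 5 How complex can the rule for cooperation be?

The maximum of $m(n-m)$ over integers $m$ is $\lfloor n^2/4\rfloor$, and twice this number is $\lfloor n^2/2\rfloor$. Theorems 1–3 thus give the following answer.

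**COROLLARY**

Fix the payoffs and relatedness as in Section 3. Consider all assignments of the three roles to $n$ states and all constant irreducible switching rates.

a) For $n\ge2$ and strategy-specific rates, the maximal number of isolated polymorphic rest points is $\lfloor n^2/2\rfloor$. The maximal number of stable ones is $\lfloor n^2/4\rfloor$.

b) For $n\ge5$ and neutral rates, the first maximum lies between $\lfloor (n-3)^2/2\rfloor$ and $\lfloor n^2/2\rfloor$. The second lies between $\lfloor (n-3)^2/4\rfloor$ and $\lfloor n^2/4\rfloor$.

c) For $n\ge2$, strategy-specific mechanisms realize every nonzero gain function of a symmetric two-strategy game with $L$ players if and only if $L\le\lfloor n^2/2\rfloor+1$.

For the necessity in c), take a game with $L-1$ distinct interior equilibria. As an illustration, five donor states and five receiver states reproduce the gain function of any such game with 51 players, in the sense of (2). They can support 25 stable polymorphisms.

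## 6 Discussion

### 6.1 Main result: additive payoffs do not imply a simple rule

It is argued in [4] that additive payoffs follow from the passivity of receivers. All our mechanisms respect this assumption, since each altruistic act has the same cost and the same benefit. Nevertheless, enough states reproduce the gain function of any symmetric two-strategy multiplayer game. The positions and local stability of the equilibria alone therefore cannot establish synergy between cooperators.

The results also restrict possible generalizations of Hamilton's rule. Suppose that a rule has the form "a polynomial in $g$ is positive", with coefficients depending in any way on the payoffs and the switching rates. If it is exact for all mechanisms with $m$ receiver and $k$ donor states, its degree must sometimes be at least $2mk$.

These statements concern what the model permits. The general constructions use finely tuned, widely separated rates, and the constant $\kappa$ in (2) is very small. In the neutral construction almost all individuals are bystanders at any given time. We do not claim that such mechanisms are typical in nature.

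### 6.2 Future extensions

The exact maximum for neutral switching remains open; our bounds differ by about $3n$. It would also be useful to know how many rest points are possible when the ratios of the nonzero switching rates are bounded. Finally, our results concern rest points and their local stability, and they do not classify other attractors of (1).

## Appendix 1: Proof of Lemma 1

a) The tangent space consists of triples $(w_C,w_N,t)$ in which each $w_s$ has coordinate sum zero. Its dimension is $2n-1$. Let $J$ be the Jacobian at a polymorphic rest point. Its diagonal block for $q_s$ is
$$J_s:\ w\mapsto w(M_s-\lambda_sI)+(w\cdot d_s)\,q_s .$$
Modulo $q_s$, this is the map $M_s-\lambda_sI$. Its $n-1$ eigenvalues are therefore the nondominant eigenvalues of $M_s$ minus $\lambda_s$, and they have negative real parts. Thus $\det J_C\det J_N>0$.

The Schur complement of these two blocks is the derivative of $\dot g$ along the curve $\dot q_C=\dot q_N=0$. Hence
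$$\det J=\det J_C\,\det J_N\;g(1-g)\,\Delta'(g).\tag{3}$$
A stable matrix of odd dimension has negative determinant, which proves a).

b) Give the complexified tangent space the $\ell^1$ norm. Write $J=J_0+J_1$, where $J_0$ is the derivative of the switching terms $(q_C\Lambda_C,q_N\Lambda_N,0)$. The remaining terms of (1) are polynomial and contain no switching rates. Thus $\|J_1\|\le c$ on the whole state space, with $c$ independent of the rates. Put $\gamma=2c+1$.

Let $0$ be the state in the hypothesis. Then
$$\Lambda_s=\Lambda_s'+\gamma(\mathbf 1e_0^{\mathsf T}-I),$$
where $\Lambda_s'$ is a generator. For a zero-sum row vector $w$ it follows that $\|we^{t\Lambda_s}\|\le e^{-\gamma t}\|w\|$. Consequently,
$$\|(\zeta I-J_0)^{-1}\|\le 2/\gamma\qquad\text{when }\operatorname{Re}\zeta=-\gamma/2 .$$
Since $2c/\gamma<1$, no matrix $J_0+\tau J_1$ with $0\le\tau\le1$ has an eigenvalue on this line. So $J$, like $J_0$, has exactly $2n-2$ eigenvalues to its left, and their product is positive. The remaining eigenvalue is real, and by (3) it has the sign of $\Delta'(g)$. End of the proof.

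## Appendix 2: Proof of Theorem 1

We use Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ in the following form [11, Chapter IV]. Two nonproportional irreducible complex polynomials, each of degree at most $m$ in $x$ and at most $m'$ in $y$, have at most $2mm'$ common zeros.

The polynomial
$$\chi_s(x,y)=\det\big(x\Pi+y(I-\Pi)-M_s(0)\big)$$
has degree $m$ in $x$ and $n-m$ in $y$. It vanishes on the analytic arc
$$g\mapsto\big(\lambda_s(g)-(1-r)Bg,\ \lambda_s(g)\big).$$
By analyticity, one of its irreducible factors, say $\chi_s^0$, vanishes on the whole arc.

Suppose that $\chi_C^0$ and $\chi_N^0$ are proportional. Then $\lambda_C(g)$ is an eigenvalue of $M_N(g)$, so $\lambda_C(g)\le\lambda_N(g)$. The reverse inequality holds for the same reason, and $\Delta\equiv0$.

Otherwise the two factors have at most $2m(n-m)$ common zeros. Every zero of $\Delta$ gives such a point. Different zeros give different points, because $y-x=(1-r)Bg$.

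Finally, between two zeros with $\Delta'<0$ there is another zero. Lemma 1a now gives the bound on stable rest points, and it shows that there are none if $\Delta\equiv0$. End of the proof.

## Appendix 3: From Taylor coefficients to a prescribed polynomial

The *$K$-jet* of a function at a point is the list of its Taylor coefficients of orders $0,\dots,K$.

**LEMMA 2**

Let $G(z,\theta,\varepsilon)$ be real analytic near $(0,\theta_0,0)$, where $\theta$ is a vector of parameters. Suppose that

(i) $G(z,\theta_0,0)\equiv0$;

(ii) the $K$-jets at $z=0$ of the functions $\partial_{\theta_i}G(z,\theta_0,0)$ span $\mathbb R^{K+1}$.

Let $P\neq0$ be a polynomial of degree at most $K$, let $e$ be a positive integer, and let $\delta>0$. Then there are $\theta$ arbitrarily close to $\theta_0$ and arbitrarily small $\varepsilon>0$ for which
$$g\mapsto G\big(\varepsilon^e(1-r)Bg,\ \theta,\ \varepsilon\big)$$
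has the form given in (2).

*Proof.* Let $L=\deg P$ and write $P=\sigma\hat P$ with $\hat P$ monic. By (i), (ii) and the implicit function theorem, there is $\theta_1$ arbitrarily close to $\theta_0$ such that
$$G(z,\theta_1,0)=cz^L+O(z^{L+1}),\qquad c/\sigma>0 .$$
The map from $\theta$ to the $K$-jet still has surjective derivative at $\theta_1$.

Put $\eta=\varepsilon^e(1-r)B$ and $P_\varepsilon(z)=\eta^L\hat P(z/\eta)$. This polynomial is monic, depends analytically on $\varepsilon$, and equals $z^L$ at $\varepsilon=0$. Integrating over a small fixed circle around $0$, define
$$Q(z,\theta,\varepsilon)=\frac1{2\pi i}\oint\frac{G(\zeta,\theta,\varepsilon)}{P_\varepsilon(\zeta)(\zeta-z)}\,d\zeta .$$
Cauchy's formula gives
$$G-P_\varepsilon Q=\frac1{2\pi i}\oint\frac{G(\zeta,\theta,\varepsilon)}{P_\varepsilon(\zeta)}\,\frac{P_\varepsilon(\zeta)-P_\varepsilon(z)}{\zeta-z}\,d\zeta .$$
The right side is a real polynomial in $z$ of degree less than $L$, with coefficients analytic in $(\theta,\varepsilon)$. At $\varepsilon=0$ it consists of the first $L$ Taylor terms of $G$. The implicit function theorem therefore gives $\theta(\varepsilon)\to\theta_1$ for which it vanishes. (For $L=0$, take $\theta(\varepsilon)=\theta_1$.) Then
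$$G(\eta g,\theta(\varepsilon),\varepsilon)=\eta^L\hat P(g)\,Q(\eta g,\theta(\varepsilon),\varepsilon).$$
As $\varepsilon\to0$, the last factor tends to $c$ uniformly on $[0,1]$. Take $\kappa=\eta^Lc/\sigma$. End of the proof.

## Appendix 4: The chain of receiver states

Both constructions contain a *core*, made of a hub $0$ and receiver states $1,\dots,m$. Its generator $A$ has the following rates:

- $0\to j$ at rate $\omega_j>0$, for $1\le j\le m$;
- $j\to j+1$ at rate $1/2$, for $1\le j<m$;
- $j\to0$ at rate $b_j$, where $b_j=1/2$ for $j<m$ and $b_m=1$.

Put $\xi=1/(1+x)$ and $|\omega|=\sum_j\omega_j$. Define a column vector $u$ and a row vector $v$ of polynomials in $\xi$ by
$$u_0=1,\qquad u_m=\xi,\qquad u_j=\tfrac12\xi(1+u_{j+1})\quad(1\le j<m),$$
$$v_0=1,\qquad v_1=\omega_1\xi,\qquad v_j=\xi\big(\omega_j+\tfrac12v_{j-1}\big)\quad(1<j\le m).$$
Let $\varphi=\sum_j\omega_j(u_j-1)$ and $X=A-\operatorname{diag}(\varphi,x,\dots,x)$. The definitions say that $Xu=0$ and that entries $1,\dots,m$ of $vX$ vanish. Since $vXu=0$, entry $0$ vanishes too. Thus $vX=0$, and
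$$\varphi=\sum_{j=1}^m\omega_ju_j-|\omega|=\sum_{j=1}^mb_jv_j-|\omega| .\tag{4}$$
Differentiating $Xu=0$ with respect to $x$ and multiplying by $v$ gives
$$T:=\sum_{j=1}^mv_ju_j=-\frac{d\varphi}{dx}=\xi^2\varphi'(\xi).\tag{5}$$

For $j\ge1$ we have $\deg u_j=m-j+1$ and $\deg v_j=j$. Also $\deg\varphi=m$, $u_j(1)=1$ and $\varphi(1)=0$. Write $\mathcal P_e$ for the polynomials in $\xi$ of degree at most $e$, and put $\mathcal W=(\xi-1)\mathcal P_{m-1}$. Both $(u_0,\dots,u_m)$ and $(v_0,\dots,v_m)$ are bases of $\mathcal P_m$.

If $c_1,\dots,c_J$ are distinct positive numbers, the polynomials $\varphi+c_i$ are pairwise coprime and have degree $m$. Partial fractions give, for $e\ge0$,
$$\mathcal P_e+\sum_{i=1}^J\frac{\mathcal P_{m-1}}{\varphi+c_i}=\frac{\mathcal P_{e+mJ}}{\prod_{i=1}^J(\varphi+c_i)} .\tag{6}$$
The denominator is nonzero at $\xi=1$. Hence the functions in (6) have all possible $(e+mJ)$-jets there. This identity is the source of the product $mk$.

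## Appendix 5: Proof of Theorem 2

**a) The mechanism.** Let the hub be a donor state and take $\omega_j=a$ for all $j$. Then $T(1)$ is a positive multiple of $a$, so there is a unique $a_0>0$ for which
$$rB\,T(1)=C .$$
Add donor states $D_1,\dots,D_{k-1}$, and fix $2(k-1)$ distinct numbers $\mu_{s,l}>ma_0+1$. Put
$$\Lambda_s=\varepsilon^{-1}\Lambda_s^{\rm fast}+\Lambda_s^{\rm slow}.$$

The fast generator consists of the core $A$ and the transitions

- $D_l\to j$ at rate $a+\nu_{s,l,j}$, for $1\le j\le m$;
- $D_l\to0$ at rate $\mu_{s,l}-\sum_j(a+\nu_{s,l,j})$.

The slow generator consists of the transitions

- $0\to D_l$ at rate $1$;
- $0\to j$ at rate $\Gamma+\alpha_j\mathbf 1_{s=C}$, for $1\le j\le m$;
- $m\to i$ at rate $\Gamma+\beta_i\mathbf 1_{s=C}$, for $0\le i<m$.

The parameters are $\theta=(a,\alpha,\beta,\nu)$. The base point $\theta_0$, chosen below, has $a=a_0$ and $\nu=0$ and does not depend on $\Gamma$. We take the constant $\Gamma$ large enough that all listed rates are positive near $\theta_0$. Both generators $\Lambda_s$ are then irreducible, and the hub is entered from every other state at rate at least $1/(2\varepsilon)$.

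**b) The leading term of $\Delta$.** With $z=\varepsilon(1-r)Bg$,
$$\varepsilon M_s(g)=\Lambda_s^{\rm fast}+z\Pi+\varepsilon\big(\Lambda_s^{\rm slow}-\operatorname{diag}d_s(0)\big).$$
The matrix $\Lambda_s^{\rm fast}$ is block triangular, with diagonal blocks $A$ and $-\mu_{s,l}$. So $0$ is its simple dominant eigenvalue, and the dominant eigenvalue $\ell_s(z,\theta,\varepsilon)$ of the right side is analytic near $(0,\theta_0,0)$.

At $\varepsilon=0$ this eigenvalue comes from the core and is the same number $\ell$ for both strategies. Therefore
$$G=(\ell_C-\ell_N)/\varepsilon$$
is analytic, and $\Delta(g)=G(\varepsilon(1-r)Bg,\theta,\varepsilon)$.

Still at $\varepsilon=0$, put $x=\ell-z$. The eigenvalue equation of the core reads $\ell=\varphi(\xi)$, so $z=\varphi(\xi)+1-1/\xi$. The derivative of this expression at $\xi=1$ is $T(1)+1>0$. We may thus use $\xi$ near $1$ as a coordinate in place of $z$ near $0$.

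The left eigenvector is $v$, extended by zeros. The right eigenvector is $u$, extended to $D_l$ by
$$1+\frac{Z_{s,l}}{\varphi+\mu_{s,l}},\qquad Z_{s,l}=\sum_{j=1}^m\nu_{s,l,j}(u_j-1).$$
The product of the two eigenvectors is $1+T$. The first-order formula for a simple eigenvalue gives $G(z,\theta,0)=H/(1+T)$, where
$$\begin{aligned}H={}&rBT-C+\sum_{j=1}^m\alpha_j(u_j-1)+v_m\sum_{i=0}^{m-1}\beta_i(u_i-u_m)\\&+\sum_{l=1}^{k-1}\left(\frac{Z_{C,l}}{\varphi+\mu_{C,l}}-\frac{Z_{N,l}}{\varphi+\mu_{N,l}}\right).\end{aligned}\tag{7}$$

**c) The hypotheses of Lemma 2.** Fix $a=a_0$. The families $(u_j-1)_{1\le j\le m}$ and $(u_i-u_m)_{0\le i<m}$ are bases of $\mathcal W$. Since $\deg v_m=m$, the terms of (7) containing $\alpha$ and $\beta$ range over
$$\mathcal W+v_m\mathcal W=(\xi-1)\mathcal P_{2m-1}.$$
The polynomial $rBT-C$ belongs to this space, because it vanishes at $1$ and has degree $m+1\le2m$. Choose $\alpha$ and $\beta$ to cancel it, and set $\nu=0$. This defines $\theta_0$ and gives (i).

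Since $H\equiv0$ at $\theta_0$, we have $\partial_\theta G=\partial_\theta H/(1+T)$ there, with $\partial_\theta H$ taken at fixed $\xi$. It therefore suffices to check (ii) for $H$ at $\xi=1$.

Each $Z_{s,l}$ ranges independently over $\mathcal W$. By (6), the derivatives of $H$ with respect to $\alpha,\beta,\nu$ span
$$(\xi-1)\Big[\mathcal P_{2m-1}+\sum_{s,l}\frac{\mathcal P_{m-1}}{\varphi+\mu_{s,l}}\Big]=\frac{(\xi-1)\mathcal P_{2mk-1}}{\prod_{s,l}(\varphi+\mu_{s,l})}.$$
These functions give all $2mk$-jets with zero constant term. Moreover, $H(1)=rBT(1)-C$ for every $\theta$, so $\partial_aH(1)=C/a_0\ne0$. Thus (ii) holds with $K=2mk$.

Lemma 2 with $e=1$ gives (2). For small $\varepsilon$, Lemma 1b gives the assertion on stability. End of the proof.

## Appendix 6: Proof of Theorem 3

**a) Preparation.** The hub is now the bystander state. Add a receiver state $R$ and donor states $D_0,D_1,\dots,D_k$. The cost paid in $D_0$ will cancel the advantage that cooperators gain in the core. The state $R$ will then restore a small constant advantage, and $D_1,\dots,D_k$ will shape it.

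Let $\gamma$ be the constant of Lemma 1b for these states. Put
$$c_N=d^D-d^O,\qquad c_C=c_N+C .$$

The polynomials $v_1,\dots,v_m$ form a basis of $\xi\mathcal P_{m-1}$, which contains $\xi\varphi'$. In the limiting case $\omega=(1,0,\dots,0)$ we have $v_j=\xi^j/2^{j-1}$, and (4) gives $\xi\varphi'=\sum_jjb_jv_j$. These coefficients are positive. By continuity they remain positive when $\omega_1=1$ and $\omega_2,\dots,\omega_m$ are small and positive. Fix such an $\omega$.

By (5) and $u_m=\xi$, there is then a column vector $\alpha=(0,\alpha_1,\dots,\alpha_m)^{\mathsf T}$ with all $\alpha_j>0$ such that
$$C\,(v\alpha)\,u_m=rB\,T .\tag{8}$$
Finally, fix large positive numbers $\mu_1,\dots,\mu_k$ such that the $2k$ numbers $c_s+\mu_l$ are distinct and exceed $|\omega|$, and
$$\mu_l\Big(1-\frac{|\omega|}{c_N+\mu_l}\Big)>\gamma .\tag{9}$$

**b) The mechanism.** The parameters $\theta$ are positive vectors $w_l$ and positive probability vectors $\pi_l$, for $1\le l\le k$, indexed by $0,\dots,m$. Both strategies have the following rates, where $1\le j\le m$ and $0\le i\le m$.

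| Transitions | Rates |
|---|---|
| $0\to j$ | $\omega_j$ |
| core transitions out of $j$ | those of $A$, multiplied by $\varepsilon^{-4}$ |
| $0\to R$; $\ R\to0$ | $1$; $\ \varepsilon^{-5}$ |
| $j\to D_0$; $\ D_0\to m$; $\ D_0\to0$ | $\varepsilon^{-2}\alpha_j$; $\ \varepsilon^{-2}$; $\ \gamma$ |
| $0\to D_l$; $\ j\to D_l$; $\ D_l\to i$ | $\varepsilon^5w_{l,0}$; $\ \varepsilon w_{l,j}$; $\ \mu_l\pi_{l,i}$ |

This mechanism is neutral and irreducible.

**c) Reduction to one equation.** In the equation $M_s(g)h=\lambda h$, put
$$y=\lambda+d^O,\qquad z=\varepsilon^4(1-r)Bg,$$
$$x_s=\varepsilon^4(\lambda+d^R-p_sB)=-z+\varepsilon^4\big(y+d^R-d^O-rB\,\mathbf 1_{s=C}\big).$$
The rows of the added states give
$$h_R=\frac{h_0}{1+\varepsilon x_s},\qquad h_{D_0}=\frac{h_m+\varepsilon^2\gamma h_0}{1+\varepsilon^2(\gamma+y+c_s)},\qquad h_{D_l}=\frac{\mu_l\sum_i\pi_{l,i}h_i}{y+c_s+\mu_l}.\tag{10}$$
Substitute these in the core rows, and multiply rows $1,\dots,m$ by $\varepsilon^4$. The core part of $h$ then satisfies
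$$\Big[A-\operatorname{diag}\big(y+\psi(x_s),x_s,\dots,x_s\big)+E(y+c_s)\Big]h=0,\tag{11}$$
where $\psi(x)=\varepsilon x/(1+\varepsilon x)$ and
$$E(t)=\varepsilon^2\left[\frac{\alpha\,(e_m+\varepsilon^2\gamma e_0)^{\mathsf T}}{1+\varepsilon^2(\gamma+t)}-\operatorname{diag}\alpha\right]+\varepsilon^5\sum_{l=1}^k\left[\frac{\mu_l\,w_l\pi_l^{\mathsf T}}{t+\mu_l}-\operatorname{diag}w_l\right].$$

Regard $x=x_s$ and the matrix $E$ in (11) as independent small variables, and set $h_0=1$. Rows $1,\dots,m$ determine $h_1,\dots,h_m$ analytically. Row $0$ then takes the form $y+\psi=\Phi(x,E)$, with $\Phi$ analytic. At $E=0$ we have $h=u$. Differentiating (11) and multiplying by $v$, as in Appendix 4, gives
$$\Phi(x,0)=\varphi,\qquad \partial_x\Phi(x,0)=-T,\qquad \partial_E\Phi(x,0)[E']=vE'u .\tag{12}$$

The eigenvalue equation is therefore
$$F_s(y):=\Phi\big(x_s,E(y+c_s)\big)-\psi(x_s)-y=0 .$$
From now on all polynomials are evaluated at $\xi=1/(1-z)$. At $\varepsilon=0$ we have $F_s=\varphi-y$. So there is a solution $y_s(z,\theta,\varepsilon)=\varphi+O(\varepsilon)$, analytic near $z=\varepsilon=0$.

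The core coordinates of the corresponding vector $h$ are close to $1$, and the others are positive by (10). A positive eigenvector belongs to the dominant eigenvalue. Hence $\Delta=y_C-y_N$ for small $\varepsilon>0$.

**d) The leading term of $\Delta$.** At a common value of $y$, we have $x_C-x_N=-\varepsilon^4rB$ and
$$E(y+c_C)-E(y+c_N)=-\varepsilon^4C\left[\alpha e_m^{\mathsf T}+\varepsilon\sum_{l=1}^k\frac{\mu_l\,w_l\pi_l^{\mathsf T}}{(y+c_N+\mu_l)(y+c_C+\mu_l)}+O(\varepsilon^2)\right].$$
On the segment joining the two arguments of $\Phi$, we have $x=-z+O(\varepsilon^4)$ and $E=O(\varepsilon^2)$. The derivatives of $\Phi$ there differ from those in (12) by $O(\varepsilon^2)$. Also $\psi'=\varepsilon+O(\varepsilon^2)$.

Put $U_l=\sum_i\pi_{l,i}u_i$ and $V_l=\sum_iw_{l,i}v_i$. Then
$$\begin{aligned}F_C(y)-F_N(y)={}&\varepsilon^4\big[rBT-C(v\alpha)u_m\big]\\&+\varepsilon^5\left[rB-C\sum_{l=1}^k\frac{\mu_lU_lV_l}{(y+c_N+\mu_l)(y+c_C+\mu_l)}\right]+O(\varepsilon^6).\end{aligned}$$
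The first bracket vanishes by (8). Evaluate the rest at $y=y_N=\varphi+O(\varepsilon)$, and use $\partial_yF_C=-1+O(\varepsilon)$. This gives, locally uniformly in $(z,\theta)$,
$$y_C-y_N=\varepsilon^5\big(H+O(\varepsilon)\big),$$
where
$$H=rB-C\sum_{l=1}^k\frac{\mu_lU_lV_l}{f_{N,l}\,f_{C,l}},\qquad f_{s,l}=\varphi+c_s+\mu_l .\tag{13}$$
Thus $G=(y_C-y_N)/\varepsilon^5$ is analytic, and $G(z,\theta,0)=H$.

**e) The hypotheses of Lemma 2.** By (4),
$$f_{s,l}=(c_s+\mu_l-|\omega|)u_0+\sum_{j=1}^m\omega_ju_j=(c_s+\mu_l-|\omega|)v_0+\sum_{j=1}^mb_jv_j .$$
All coefficients in both expansions are positive. We can therefore define an admissible base point $\theta_0$ by
$$U_l=\frac{f_{N,l}}{c_N+\mu_l},\qquad V_l=\frac{rB\,(c_N+\mu_l)}{kC\mu_l}\,f_{C,l}.$$
Here $\pi_l$ is a probability vector because $U_l(1)=1$. Each of the $k$ terms subtracted in (13) equals $rB/k$, which gives (i).

As $\theta$ varies, the variations $\delta U_l$ range over $\mathcal W$ and the variations $\delta V_l$ range over $\mathcal P_m$, all independently. At $\theta_0$,
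$$\delta H=-\frac{rB}{k}\sum_{l=1}^k\left(\frac{\delta U_l}{U_l}+\frac{\delta V_l}{V_l}\right).$$
The variations of $V_l$ give $\mathcal P_m/f_{C,l}$, which contains the constants. The variations of $U_l$ give $\mathcal W/f_{N,l}$. Together with the constants, the latter span $\mathcal P_m/f_{N,l}$, because $f_{N,l}(1)\ne0$. By (6), the variations $\delta H$ therefore include
$$\mathcal P_0+\sum_{s,l}\frac{\mathcal P_{m-1}}{f_{s,l}}=\frac{\mathcal P_{2mk}}{\prod_{s,l}f_{s,l}} .$$
This proves (ii) with $K=2mk$.

Lemma 2 with $e=4$ gives (2), with the factor $\varepsilon^5$ absorbed in $\kappa$. For $\theta$ near $\theta_0$ and small $\varepsilon$, the table of rates and (9) show that the hub is entered from every other state at rate at least $\gamma$. Lemma 1b gives the assertion on stability. End of the proof.
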